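# Sharp bounds for the finite sets in minimax coercivity conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F(x,y)$ be lsc and quasiconvex in $x$ on a closed convex subset of a Banach space of dimension $n\le\infty$, and quasiconcave and usc along line segments in $y$ on a convex set of dimension $m$. If the maximum of finitely many functions $F(\cdot,y)$ is coercive, then $\min\{2n,\lfloor 3(m+1)/2\rfloor\}$ suitably chosen ones suffice. Continuous examples show that this number is optimal for all $n$ and $m$. For one bounded level set above the supinf the optimal number is $\min\{n,m\}+1$. An application to parametric duality bounds is given.

*Key words and phrases:* Minimax theorem. Coercivity. Quasiconvex-quasiconcave function. Steinitz theorem. Duality bound.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Banach space $X$ of dimension $n$, $1\le n\le\infty$, and $D$ is a convex set of finite dimension $m$. The function $F:C\times D\to\mathbb R$ is lsc and quasiconvex in $x$, and quasiconcave in $y$. We usually add the hypothesis

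(A) $F(x,\cdot)$ is usc on every line segment of $D$, for each $x\in C$.

Put
$$\eta=\sup_{y\in D}\inf_{x\in C}F(x,y),\qquad C_\beta(y)=\{x\in C\mid F(x,y)\le\beta\},\qquad C_\beta(N)=\bigcap_{y\in N}C_\beta(y).$$
Call a nonempty finite set $N\subset D$ *confining* if $C_\beta(N)$ is nonempty and bounded for some $\beta>\eta$, and *coercive* if $C_\beta(N)$ is bounded for every $\beta$. We ask how many points such sets need.

The classical coercivity condition for convex-concave functions uses one point [4]. Tuy [9] (see also [10]) bases existence and stability results for the saddle value on finite sets instead. In a reflexive space with the weak topology, his conditions (N) and (S) say that a confining set, respectively a coercive set, exists. No bound on their size is given in [9].

Bounds in terms of $n$ are to be expected from classical convexity. Helly's theorem gives $n+1$ points in convex games [2], and Steinitz's theorem readily gives $2n$ for coercive sets. Bounds in terms of $m$ amount to piercing the convex sets $\{y\mid F(x,y)>\beta\}$, a problem akin to that of Alon and Kleitman [1]. We know of no earlier sharp result of this kind.

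We show that if a set of the indicated type exists, then there is one of at most the following size. It need not be a subset of the original set.

| Type of set | Hypothesis | Optimal size |
|---|---|---|
| confining | (A) | $\min\{n,m\}+1$ |
| coercive | (A) | $\min\{2n,\lfloor 3(m+1)/2\rfloor\}$ |
| coercive | no continuity in $y$ | $\min\{2n,2m+1\}$ |

Each bound is attained for every $n$ and $m$, the first two by continuous functions. The second line is the main result.

Section 2 contains a topological lemma. Confining sets are treated in Section 3 and coercive sets in Section 4. The extremal example is built in Section 5, and Section 6 gives an application to parametric minimax problems.

## 2. Level Sets at Infinity

Quasiconcavity will be used in the form
$$C_\beta(y)\subset C_\beta(y')\cup C_\beta(y'')\qquad\forall y\in[y',y''].\tag{1}$$

Let $W\subset X$ be nonempty, closed and convex, with recession cone $\operatorname{rec}W$, and put $W^\rho=\{x\in W\mid\|x\|>\rho\}$. The set $W$ is *asymptotically compact* if $x_k/\|x_k\|$ has a convergent subsequence whenever $x_k\in W$ and $\|x_k\|\to\infty$. The limits lie in $\operatorname{rec}W$. For a finite-dimensional subspace $L$, call $W$ an *$L$-cylinder* if $W+L=W$ and $\operatorname{dist}(\cdot,L)$ is bounded on $W$. Cylinders are asymptotically compact.

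**Lemma 1.** *Let $r\ge0$, and suppose $W$ is not an $L$-cylinder with $\dim L\le r$. For each $\rho>0$ there is $\rho'\ge\rho$ such that every continuous map $f$ from a compact polyhedron $Z$ of dimension less than $r$ into $W^{\rho'}$ extends to a continuous map from the cone over $Z$ into $W^\rho$.*

*Proof.* The set $W$ is unbounded. This settles the case $Z=\emptyset$, where the cone is a point. Otherwise we must contract $f$ in $W^\rho$.

*Case 1: $W$ is not asymptotically compact.* There are $\varepsilon>0$ and $z_k\in W$ with $\|z_k\|\to\infty$ whose directions are pairwise at least $3\varepsilon$ apart. The directions of $-f(Z)$ form a compact set, so for large $k$ the direction of $z_k$ is at distance at least $\varepsilon$ from it. For unit vectors $u,v$ and $a,b\ge0$ one has $\|au+bv\|\ge\frac12\max\{a,b\}\|u+v\|$. Hence, for large $k$, the segments from $f(Z)$ to $z_k$ lie in $W^{\varepsilon\rho'/4}$. Take $\rho'=4\rho/\varepsilon$.

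*Case 2: some $d\in\operatorname{rec}W$ has $-d\notin\operatorname{rec}W$.* There is $a\in X^*$, bounded above on $W$, with $a(d)<0$. So the relations $x\in W$, $t\ge0$, $\|x+td\|\le\rho$ bound $t$, and therefore bound $\|x\|$ by some $\rho'$. The homotopy $f+td$ stays in $W^\rho$. For large $t$ the convex hull of its image lies in $W^\rho$ too.

*Case 3: $W$ is asymptotically compact and $L=\operatorname{rec}W$ is a subspace.* The unit sphere of $L$ is compact, so $\dim L<\infty$. Let $\pi$ be a continuous projection onto $L$. The set $W\cap\ker\pi$ has no recession direction and is therefore bounded. Thus $W$ is an $L$-cylinder, and $\dim L>r$. Fix $x_0\in W$. For large $\rho'$ the linear homotopy from $f$ to $x_0+\pi f$ stays in $W^\rho$, and $\|\pi f\|>\rho+\|x_0\|$. The complement of a ball in $L$ is homotopy equivalent to a sphere of dimension greater than $\dim Z$, so $\pi f$ contracts there. ∎

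Let $N\subset D$ be finite and $P=\operatorname{conv}N$. Fix a triangulation $T$ of $P$ in which every $\operatorname{conv}S$, $S\subset N$, is a subcomplex (see [7]). We identify a simplex with its vertex set. The next proof uses the familiar method of extending a map cell by cell and applying Brouwer's theorem, as in [6].

**Lemma 2.** *Let $\dim P=m$. Suppose that $C_\beta(N)$ is bounded and that $x_0\in C_\beta(v)$ for all vertices $v$ of $T$. Then, for some $\sigma\in T$, the set $C_\beta(\sigma)$ is an $L$-cylinder with*
$$|\sigma|+\dim L\le m+1.$$
*Moreover, $\sigma$ can be chosen so that if $\dim L=m\ge1$, and thus $\sigma=\{z\}$, then some subcomplex meets every ray from $z$ in $\operatorname{aff}P$ and consists of points $y$ with $x_0+L\not\subset C_\beta(y)$.*

*Proof.* Take $\rho>0$ with $C_\beta(N)\cap C^\rho=\emptyset$. For $x\in C^\rho$ let
$$J(x)=\operatorname{conv}\{y\in N\mid x\notin C_\beta(y)\},\qquad g(x)=\frac{\sum_{y\in N}\operatorname{dist}(x,C_\beta(y))\,y}{\sum_{y\in N}\operatorname{dist}(x,C_\beta(y))}\in J(x).$$
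The map $g$ is continuous, and $F(x,\cdot)>\beta$ on the subcomplex $J(x)$. Writing $\operatorname{st}v$ for the open star of a vertex $v$, we obtain
$$g(C_\beta(v)^\rho)\subset P\setminus\operatorname{st}v.\tag{2}$$

Let $\sigma^*$ be the dual block of $\sigma$ in the barycentric subdivision. It is the cone over $\partial\sigma^*=\bigcup_{\sigma'\supsetneq\sigma}(\sigma')^*$, a polyhedron of dimension less than $m-\dim\sigma$. The blocks $v^*\subset\operatorname{st}v$ cover $P$.

Suppose the lemma is false. Then Lemma 1 applies to each $C_\beta(\sigma)$ with $r=m-\dim\sigma$, except at vertices $z$ for which $C_\beta(z)$ is an $L$-cylinder with $\dim L=m\ge1$ and the required subcomplex does not exist. Use Lemma 1 to choose radii $\rho=\rho_0\le\dots\le\rho_m$ successively. By downward induction on $\dim\sigma$, construct a continuous map $f$ on the nonexceptional blocks with
$$f(\sigma^*)\subset C_\beta(\sigma)^{\rho_{\dim\sigma}}.$$
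Put $h=g\circ f$.

Let $z$ be exceptional, and let $\Sigma$ be the union of the sets $J(x)$ for $x\in(x_0+L)^\rho$. Then $z\notin\Sigma$, and some ray from $z$ misses the subcomplex $\Sigma$. If $z\in\partial P$, choose a ray pointing out of $P$. In either case $P$ minus the ray is star-shaped. If $\rho_1$ was taken large, the linear homotopy of Case 3 deforms $h|_{\partial z^*}$ within $P\setminus\{z\}$ to a map into $\Sigma$. So $h|_{\partial z^*}$ contracts in $P\setminus\{z\}$, and hence in its retract $P\setminus\operatorname{st}z$. Extend $h$ over $z^*$ accordingly.

By (2), the resulting map $h:P\to P$ sends every $v^*$ outside $\operatorname{st}v$. It has no fixed point, contrary to Brouwer's theorem. ∎

## 3. Confining Sets

Under (A), the upper level sets of $F(x,\cdot)$ on a polytope $P\subset D$ are convex and closed along segments, hence closed. Thus $F(x,\cdot)$ is usc on $P$, and Sion's theorem [8] gives
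$$\inf_{x\in C'}\max_{y\in P}F(x,y)=\max_{y\in P}\inf_{x\in C'}F(x,y)\tag{3}$$
for each nonempty convex $C'\subset C$. In particular $C_\beta(S)\ne\emptyset$ for finite $S$ and $\beta>\eta$, as in [9, Lemma 1].

**Theorem 1.** *Assume (A). Let $N$ be nonempty and finite, let $C_\beta(N)$ be bounded, and let $\eta<\beta'<\beta$. Then $C_{\beta'}(N')$ is nonempty and bounded for some nonempty $N'\subset\operatorname{conv}N$ with $|N'|\le\min\{n,m\}+1$.*

*Proof.* Only boundedness needs proof. Fix $\alpha\in(\beta',\beta)$. Given $a\in X^*$, take $c>\sup a(C_\beta(N))$ and apply (3) to $C'=C\cap\{a\ge c\}$, if this set is nonempty. We find $y\in\operatorname{conv}N$ with
$$a<c\quad\text{on }C_\alpha(y).\tag{4}$$
If $n<\infty$, doing this for $n+1$ functionals that span $X^*$ and sum to zero gives the bound $n+1$.

For the other bound take $\sigma$ and $L$ from Lemma 2 at level $\alpha$. We may assume $\ell=\dim L\ge1$. Fix $z\in\sigma$ and set
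$$A(y)=\{x\in C\mid F(x,y)<\alpha,\ \ F(x,v)\le\alpha\ \ \forall v\in\sigma\setminus\{z\}\}.$$
Let $b$ bound $\operatorname{dist}(\cdot,L)$ on $A(z)$. For $a,c,y$ as in (4), we claim that some $y_a\in[z,y]$ satisfies
$$a(x)\le c+1,\qquad\operatorname{dist}(x,L)\le2b\,(c+2-a(x))\qquad\forall x\in A(y_a).\tag{5}$$

By (A), the points $y'\in[z,y]$ for which $A(y')$ meets $\{a>c+1\}$ form a relatively open set, and this set omits $y$. Let $y_a$ be the first point outside it, starting from $z$. The first inequality in (5) is clear, and so is the second if $y_a=z$.

Otherwise let $x\in A(y_a)$. By (A), $x\in A(y')$ for some $y'$ preceding $y_a$. Choose $x'\in A(y')$ with $a(x')>c+1$, and put
$$s=1/(c+2-a(x)),\qquad x''=(1-s)x'+sx.$$
Then $a(x'')>c$. Since $A(y')\subset A(z)\cup A(y)$, both $x'$ and $x''$ lie in $A(z)$ by (4). Hence $s\operatorname{dist}(x,L)\le2b$, which proves (5).

Now take $a_0,\dots,a_\ell\in X^*$ with sum zero whose restrictions span $L^*$. On $\bigcap_iA(y_{a_i})$ all the $a_i$ are bounded. By (5) so is $\operatorname{dist}(\cdot,L)$, and therefore the intersection is bounded. Replacing $z$ in $\sigma$ by the points $y_{a_i}$ gives $N'$, with $|N'|\le|\sigma|+\ell\le m+1$. ∎

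**Remark 1.** The bound is attained. Let $k=\min\{n,m\}$, $C=X=\mathbb R^k\times X'$, $D=\mathbb R^m$ and $F=\sum_{i\le k}x_iy_i+\|x'\|$. The vertices of a simplex around $0\in\mathbb R^k$ form a confining set. If $k\ge1$, no $k$ points do, because $k$ homogeneous linear inequalities in $\mathbb R^k$ always have a nonzero solution.

## 4. Coercive Sets

Let $N$ be coercive. For the upper bounds we may assume that $0\in C$ and that $D=P=\operatorname{conv}N$ spans $\mathbb R^m$. For $\beta\ge F(0,y)$ put $K_\beta(y)=\operatorname{rec}C_\beta(y)$. These cones increase with $\beta$, and we denote their union by $K(y)$. For a finite set $R$, define $K_\beta(R)$ and $K(R)$ by intersection, and let $\ell(R)=\dim\operatorname{span}K(R)$.

Call $R$ *admissible* if all nonempty sets $C_\beta(R)$ are asymptotically compact. Finite supersets of an admissible set are admissible. An admissible set $R$ is coercive exactly when $K(R)=\{0\}$.

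Apply Lemma 2 with $x_0=0$ at all large levels. The same simplex $\sigma$ occurs for arbitrarily large $\beta$, and the corresponding subspaces increase, so they stabilize. We obtain an admissible $\sigma$ such that
$$K(\sigma)\text{ is a subspace},\qquad|\sigma|+\ell(\sigma)\le m+1.\tag{6}$$
There are only finitely many subcomplexes. So if $\ell(\sigma)=m\ge1$ and $\sigma=\{z\}$, then also
$$\text{every ray from }z\text{ contains a point }y\in P\text{ with }K(z)\not\subset K(y).\tag{7}$$

Given a finite-dimensional subspace $L$, write
$$Q_\beta(y)=\{a\in L^*\mid a\le0\text{ on }K_\beta(y)\cap L\}.$$
Since $K_\beta(N)=\{0\}$, the cones $Q_\beta(y)$, $y\in N$, positively span $L^*$. By Steinitz's theorem (see [3]), at most $2\dim L$ of their vectors already do so. The same points of $N$ supply these vectors for arbitrarily large $\beta$. Hence
$$L\cap K(N')=\{0\}\quad\text{for some }N'\subset N\text{ with }|N'|\le2\dim L.\tag{8}$$

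**Theorem 2.** *Without any continuity in $y$, if a coercive set exists, then there is one with at most $\min\{2n,2m+1\}$ points. This bound is attained for all $n$ and $m$.*

*Proof.* For $n<\infty$, (8) with $L=X$ gives the bound $2n$. With $L=K(\sigma)$ it gives $|\sigma|+2\ell(\sigma)\le2m+1$.

For sharpness use the spaces of Remark 1, with $x_i=0$ for $i>k$. Put $F(x,0)=\|x'\|$, and $F(x,y)=(x_i\operatorname{sgn}y_i)_+$ when $y_i$ is the first nonzero coordinate of $y$. Classify the points $y\ne0$ by this index and sign, and let $\{0\}$ be a further class. Two points at which $F(x,\cdot)>0$ are not in opposite classes, so the open segment between them lies in the class of one of them. Thus $F$ is quasiconcave in $y$. A finite set is coercive exactly when it meets the $2k$ classes with $i\le k$ and, if $n>m$, contains $0$. ∎

The convex sets in this example are of the well-known lexicographic type [5]. Semi-continuity rules the example out and lowers the bound to
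$$\tau(m)=\lfloor3(m+1)/2\rfloor.$$

**Theorem 3.** *Assume (A). If a coercive set exists, then there is one with at most $\min\{2n,\tau(m)\}$ points.*

*Proof.* We prove the bound $\tau(m)$ by induction on $m$, the case $m=0$ being trivial. All levels are taken above $\max_PF(0,\cdot)$. By (1),
$$K_\beta(y)\subset K_\beta(y')\cup K_\beta(y'')\qquad\forall y\in[y',y''].\tag{9}$$
So the sets $\{y\mid d\notin K_\beta(y)\}$ and $\{y\mid d\notin K(y)\}$ are convex.

*Step 1: the case $\ell(\sigma)=m$.* Write $\sigma=\{z\}$, and fix $\beta$ with $K_\beta(z)=K(z)=:L$. Theorem 1, applied on $L\times P$, gives at most $m+1$ points $y_i$ with $L\cap\bigcap_iK_\beta(y_i)=\{0\}$. Discard those with $L\subset K_\beta(y_i)$. For each remaining $y_i$ choose points as in (7): $y_i^+$ on the ray from $z$ through $y_i$, and $y_i^-$ on the opposite ray.

Two proper closed convex cones that cover $L$ are opposite half-spaces. By (9) this applies to the cones of $y_i$ and $y_i^-$ at level $\beta$, intersected with $L$. It also applies to those of $y_i^+$ and $y_i^-$ at every level from $\beta$ on. Hence $L\cap K(y_i^+)=L\cap K_\beta(y_i)$. So $z$ and the $y_i^+$ form a coercive set of at most $m+2\le\tau(m)$ points.

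*Step 2: reduction to coordinate half-spaces.* If $\ell(\sigma)<m$, then by (6) the set $R=\sigma$ satisfies
$$2|R|+3\ell(R)\le3m+1.\tag{10}$$
Among nonempty admissible sets satisfying (10), choose $R$ with $\ell=\ell(R)$ least, and put $L=\operatorname{span}K(R)$. If $\ell\le2$, then (8) gives a coercive set of at most $|R|+2\ell\le\tau(m)$ points. So let $\ell\ge3$. By minimality, one cannot lower $\ell(R)$ by $j\ge1$ by adding at most $3j/2$ points.

First, $K(R)=L$. Otherwise some nonzero $a\in L^*$ is nonpositive on $K(R)$. For each large $\beta$, write $-a$ as a combination, with positive coefficients, of $j$ independent vectors from the cones $Q_\beta(y)$, $y\in N$. The same $j$ and the same set $R'$ of at most $j$ points occur for arbitrarily large $\beta$. These vectors vanish on $K_\beta(R\cup R')$. Thus $\ell(R\cup R')\le\ell-j$, a contradiction.

Next fix a finite set $M\supset N$ and put $V_\beta=\bigcup_{y\in M}Q_\beta(y)$. The same argument shows that, for large $\beta$:

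- no $Q_\beta(y)$, $y\in M$, contains a line;
- $V_\beta$ contains no positive circuit of size $i\ge3$, that is, no $i$ vectors of rank $i-1$ with a vanishing combination whose coefficients are all positive.

Indeed, in the first case one point would lower $\ell(R)$. In the second, $i$ points would lower it by at least $i-1\ge2i/3$.

As $V_\beta$ positively spans $L^*$, each of its nonzero vectors lies in a positive circuit, which must have size two. So $V_\beta=-V_\beta$. Choose a basis inside $V_\beta$. A vector of $V_\beta$ with two or more nonzero coordinates would give a larger circuit. Hence $V_\beta$ is the union of the coordinate axes, and each $Q_\beta(y)$ is a half-axis or $\{0\}$. Since $V_\beta$ is monotone in $\beta$ and in $M$, the axes do not depend on $M$ or on large $\beta$.

Thus $L$ has a basis $e_1,\dots,e_\ell$ such that every $K(y)\cap L$ is either $L$ or a coordinate half-space. The *cells*
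$$A_i^\pm=\{y\in P\mid\pm e_i\notin K(y)\}$$
are nonempty, convex and pairwise disjoint. We call $A_i^+,A_i^-$ a *pair*. Adding to $R$ one point from each cell gives a coercive set $N_0$.

*Step 3: moving the points.* Let $U(y)$ be the set of $y'\in P$ such that each $C_\beta(y')$ is contained in some $C_{\beta'}(y)$. It is convex by (1). Replacing $y$ by a point $y'\in U(y)$ preserves admissibility and coercivity, and $K(y')\subset K(y)$.

If $y$ lies in a cell, then $U(y)$ lies in that cell. If $y\in R$, then $U(y)$ meets no cell. Otherwise a replacement would give another minimizing set $R'$ with $K(R')\subsetneq L$, contrary to Step 2.

We use the following rule. Suppose that $y'\in[y,w]$, $d\in K_\beta(y')\setminus K_\beta(w)$, and $W+\mathbb Rd=W$. Then
$$C_\beta(y)\subset W\ \Longrightarrow\ C_\beta(y')\subset W.\tag{11}$$
For if $x\in C_\beta(y')\setminus W$, then (1) puts the ray $x+\mathbb R_+d$ inside $C_\beta(w)$, which is impossible.

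Call two nonempty convex sets *adjacent* if they are disjoint and their union is convex. Let $y\notin A_i^+\cup A_i^-$. For large $\beta'$ the set $W=C_{\beta'}(y)$ is invariant under $\mathbb Re_i$. So (11) shows that any segment from $U(y)$ to $A_i^\pm$ lies in $U(y)\cup A_i^\pm$. Consequently:

- cells from different pairs are adjacent;
- if $y\in N_0$ lies outside a pair, then $U(y)$ is adjacent to both cells of that pair.

*Step 4: some pair lies in a proper affine subspace.* Let $A,B$ be adjacent. Joining the points of $A$ to a point of $B\setminus\operatorname{aff}A$ shows that
$$B\not\subset\operatorname{aff}A\ \Longrightarrow\ A\subset\operatorname{cl}B.\tag{12}$$
In particular, the affine hulls of adjacent sets are nested.

If $A$ and $B$ are both $m$-dimensional, their separating hyperplane bisects a ball contained in $A\cup B$. Any set adjacent to both then lies in this hyperplane. Indeed, a point of it strictly on the side of $B$ could be joined to a point of $A$ by a segment passing through $B$, and symmetrically. So if two pairs contain $m$-dimensional cells, a third pair lies in a hyperplane.

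Otherwise, as $\ell\ge3$, there are two pairs $A^\pm$ and $B^\pm$ without such cells. Suppose $A^+\cup A^-$ spans $\mathbb R^m$. Then $\operatorname{aff}A^+$ and $\operatorname{aff}A^-$ are not nested. Each $\operatorname{aff}B^\pm$ is proper and nested with both, so it is contained in both. The pair $B^\pm$ is then as required.

*Step 5: splitting the dimension.* Let $B^\pm$ be a pair whose convex hull $G$ spans an affine subspace $E$ of dimension $h<m$. Take the origin $z$ of $\mathbb R^m$ in the relative interior of $G$, and let $\pi$ be a linear projection with kernel $E$. One cell of the pair, say $B=\{y\mid d\notin K(y)\}$, does not contain $z$.

Move into $E$ every $y\in N_0$ for which $U(y)$ meets $E$. Let $y_1,\dots,y_r$ be the other points of $N_0$, and put $U_i=U(y_i)$. By (12), $G\subset\operatorname{cl}U_i$. Choose $v_i\in\operatorname{ri}U_i$ and put $u_i=\pi v_i\ne0$. Then
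$$\pi v=cu_i,\ c>0\ \Longrightarrow\ \varepsilon v\in U_i\ \text{ for small }\varepsilon>0,\tag{13}$$
because $\varepsilon v=\varepsilon cv_i+(1-\varepsilon c)g$ with $g\in G$.

Fix $b\in B$. For each $i$ and all large $\beta$ there is $t_i\in(b,v_i]$ with $d\notin K_\beta(t_i)$. If not, then for arbitrarily large $\beta$ rule (11) puts all the sets $C_\beta(t)$, $t\in(b,v_i]$, inside one set $C_{\beta'}(y_i)$. By (A), that set contains $\{x\mid F(x,b)<\beta\}$. This gives $b\in U_i\cap E$, which is false.

We claim that $0\notin\operatorname{conv}\{u_1,\dots,u_r\}$. Suppose instead that, say, $-u_1$ is a nonnegative combination of the other $u_i$. Take $\beta$ large, so that $d\in K_\beta(z)$. Some convex combination $t$ of the $t_i$ has $\pi t=-cu_1$ with $c>0$, and $d\notin K_\beta(t)$ by (9). By (13), $-\varepsilon t\in U_1$ for small $\varepsilon$. Since $z\in[-\varepsilon t,t]$, rule (11) puts $C_\beta(z)$ inside some $C_{\beta'}(y_1)$. As $\beta$ is arbitrarily large, $z\in U_1\cap E$, again a contradiction.

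So some linear form $\lambda$ is positive on all the $u_i$. By (13) we may move each $y_i$ to $\varepsilon u_i/\lambda(u_i)$, with a common small $\varepsilon$. We now have a coercive set $N_1\cup N_2$, where $N_1\subset E$ and $N_2$ lies in an affine subspace of dimension $m-h-1$.

Apply the induction hypothesis on $C\times(P\cap E)$ to
$$\max\Big\{F(x,y),\ \max_{y'\in N_2}F(x,y')\Big\}.$$
This replaces $N_1$ by at most $\tau(h)$ points. Then treat $N_2$, if it is nonempty, in the same way. The total is at most $\tau(h)+\tau(m-h-1)\le\tau(m)$. ∎

## 5. The Extremal Example

The example gains three points for every two dimensions. Let $\Delta_m$ be the standard simplex in $\mathbb R^{m+1}$, with $\Delta_{-1}=\emptyset$. A *labelling* assigns a continuous function $\lambda_\Phi$ on $\mathbb R^n$ to each relatively open face $\Phi$. It is *realized* by a continuous quasiconvex-quasiconcave function $F:\mathbb R^n\times\Delta_m\to\mathbb R$ if, for every $\Phi$:

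(i) $\lambda_\Phi$ is bounded above on $C_\beta(y)$ for all $y\in\Phi$ and all $\beta$;

(ii) $F$ is bounded above on $\{\lambda_\Phi\le0\}\times\Gamma$ for every compact $\Gamma\subset\Phi$.

Write the points of $\Delta_{m+2}$ as $y=(p,q,v)$, with $v\in\mathbb R^{m+1}_+$. Let $s=|v|$ be the sum of the coordinates of $v$.

**Lemma 3.** *Let $\xi$ be a coordinate function and $w$ a convex function on $\mathbb R^n$. Suppose a labelling of $\Delta_m$, $m\ge-1$, is realizable. Then so is the following labelling of $\Delta_{m+2}$. Points with $v\ne0$ get the label of $v/|v|$. The vertices $(1,0,0)$ and $(0,1,0)$ get $\xi$ and $-\xi$, and the open edge between them gets $w$.*

*Proof.* We take $F=\min\{F_1,F_2\}$, where $F_1$ carries the new labels and $F_2$ the old ones.

*The function $F_1$.* For $\beta\ge5$ and $p+q=1$ put $a_\beta(t)=\min\{1/\beta,\ 2/\beta-t\}$ and
$$\varphi_\beta(x,p,q)=\big(\beta-\xi_+a_\beta(q)-\xi_-a_\beta(p)\big)_+\ \big(\beta-w_+\min\{p,q,1/\beta\}\big)_+,$$
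where the subscripts $\pm$ denote positive and negative parts. Extend $\varphi_\beta$ to all $p,q\ge0$ by homogeneity of degree one. It is jointly continuous and has three further properties.

(a) *It is convex in $(p,q)$.* By symmetry let $\xi\ge0$, and regard both factors as functions of $q\in[0,1]$. On $[0,1/\beta]$ the first is constant and the second is convex and nonincreasing. On $[1/\beta,1]$ both are nonnegative, convex and nondecreasing. So the product is convex.

(b) *The function $e^{-|\xi|}\varphi_\beta$ is log-concave in $x$, and at most $\beta^2$ when $p+q\le1$.* The second factor is the positive part of a concave function. The logarithm of the first is concave in $\xi$ on each side of $0$. Its outward derivatives at $0$ are at most $1/\beta$, so subtracting $|\xi|$ makes it concave, with its maximum at $0$.

(c) *Both expressions in parentheses increase strictly with $\beta$.* This holds because $a_\beta$ and $1/\beta$ are nonincreasing in $\beta$.

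Define $F_1(x,y)\in[5,\infty]$ as the infimum of those $\beta\ge5$ for which
$$\varphi_\beta(x,p,q)>s\,e^{|\xi|+\|x\|}.\tag{14}$$
For $\beta>5$, (14) is equivalent to $F_1<\beta$. So $F_1$ is usc, quasiconcave in $y$ by (a), and quasiconvex in $x$ by (b).

It is also lsc. Suppose $F_1(x,y)>\beta>5$. If $s>0$, then by (c) the strict reverse of (14) holds. If $s=0$, then one of the two expressions in parentheses is negative. In either case (14) fails in a neighbourhood of $(x,y)$.

On the edge $s=0$ the function $F_1$ is finite, and for $\beta>5$ the condition $F_1<\beta$ reads:

- $\xi<\beta^2$ at $(1,0,0)$;
- $-\xi<\beta^2$ at $(0,1,0)$;
- $w<\beta^2$ wherever $\min\{p,q\}\ge2/\beta$.

This gives (i) and (ii) on that edge, and settles the case $m=-1$. For $s>0$, property (b) gives
$$F_1(x,y)\le\beta\ \Longrightarrow\ \|x\|\le\log(\beta^2/s).\tag{15}$$

*The function $F_2$.* Let $F_0$ realize the given labelling. After composing it with an increasing homeomorphism of $\mathbb R$, we may assume $F_0(x,\cdot)\le\|x\|$. Put $F_0(x,v)=F_0(x,v/|v|)$ for $v\neq0$, put $F_0(x,0)=\infty$, and define
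$$F_2(x,y)=\sup_{0\le v'\le v}\min\{F_0(x,v'),\ 1/|v-v'|\},$$
where $1/0=\infty$. Then $F_2$ is quasiconvex in $x$, and
$$\max\{1/s,\ F_0(x,v)\}\le F_2(x,y)\le\max\{1/s,\ \|x\|\}.\tag{16}$$
For $\beta>0$, the inequality $F_2>\beta$ says that $v$ lies in the sum of the convex cone $\{v'\ge0\mid F_0(x,v')>\beta\}$ and the convex set $\{u\ge0\mid|u|<1/\beta\}$. So $F_2$ is quasiconcave in $y$.

To check continuity for $s>0$, write $v_i'=\theta_iv_i$ with $\theta\in[0,1]^{m+1}$. Replace each term of the supremum by its maximum with $1/s$, which leaves $F_2$ unchanged. The new term is jointly continuous in $(x,y,\theta)$, even at $v'=0$, since it lies between $1/s$ and $1/|v-v'|$. Hence $F_2$ is continuous for $s>0$.

*The function $F$.* By (16), $F=F_1$ near every point with $s=0$. Thus $F$ is finite and continuous. It is quasiconcave in $y$, being a minimum of quasiconcave functions.

Its level set $C_\beta(y)$ is the union of the convex sets $\{F_1\le\beta\}$ and $\{F_2\le\beta\}$. If both are nonempty, then $\beta\ge5$ and $s\ge1/\beta$. By (15) the first lies in the ball of radius $3\log\beta\le\beta$, and by (16) this ball lies in the second. So $F$ is quasiconvex in $x$.

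On a face with $v\ne0$, property (i) follows from (15) and (16). For (ii), choose $\delta>0$ so that the nonzero coordinates of $v$ are at least $2\delta$ on $\Gamma$. If $0\le v'\le v$ and $|v-v'|\le\delta$, then $v'/|v'|$ stays in a compact subset of the open face containing $v/|v|$. These terms of the supremum are bounded above by (ii) for $F_0$, and the others are at most $1/\delta$. ∎

**Theorem 4.** *For every $X$ and every $m\ge0$ there is a continuous quasiconvex-quasiconcave function on $X\times\Delta_m$ whose smallest coercive set has exactly $k=\min\{2n,\tau(m)\}$ points.*

*Proof.* First let $X=\mathbb R^n$. Start from $\Delta_{-1}$ if $m$ is odd. If $m$ is even, start from $\Delta_0$, where any convex label realizes itself. Applying Lemma 3 $r=\lfloor(m+1)/2\rfloor$ times, we can prescribe $r$ pairs of opposite coordinate labels and $\tau(m)-2r\ge1$ further convex labels.

List these $\tau(m)$ labels with the pairs first. Fill the list from the sequence $x_1,-x_1,\dots,x_n,-x_n$, repeating it cyclically if necessary. If the sequence is longer than the list, let the last label be the maximum of all its remaining terms.

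By (i), taking one point for each of the first $k$ labels gives a coercive set. Let $d_1,\dots,d_k$ be the first $k$ of the vectors $e_1,-e_1,e_2,-e_2,\dots$. Each label is positive on only one of the rays $\mathbb R_+d_j$. By (ii), each function $F(\cdot,y)$ is bounded above on all the other rays. So the maximum of fewer than $k$ such functions is bounded above on some ray.

If $n=\infty$, write $X=\mathbb R^{\tau(m)}\times X'$ and use $\max\{F(x,y),\|x'\|\}$. ∎

**Remark 2.** The factor $3/2$ cannot occur when $F$ is convex in $x$ and (A) holds. In that case confining sets are coercive, because a convex function with a bounded level set above its infimum has all level sets bounded. So the bound of Theorem 1 applies.

## 6. An application: duality bounds with several multipliers

Let $X=\mathbb R^n$, and let $\Omega$ be a metric space. Let $F(u,x,y)$ be continuous on $\Omega\times C\times D$, quasiconvex in $x$ and quasiconcave in $y$. For $u^*\in\Omega$ put
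$$\eta_k(t)=\sup_{1\le|N|\le k}\ \ \inf_{x\in C,\ \operatorname{dist}(u,u^*)\le t}\ \ \max_{y\in N}F(u,x,y).$$
For the Lagrangian of a partly convex program, $\eta_1(t)$ is the duality bound used in branch and bound. Theorem 6 of [9] proves its convergence when $F$ is convex-concave and has a one-point coercive set at $u^*$. Theorem 1 determines how many multipliers are needed under the weaker condition (N). Below, $\eta$ and $C_\beta$ refer to $F(u^*,\cdot,\cdot)$.

**Theorem 5.** *If $F(u^*,\cdot,\cdot)$ has a confining set and $k=\min\{n,m\}+1$, then $\eta_k(t)\to\eta$ as $t\to0$. For $m\ge1$ this fails in general with $k=\min\{n,m\}$.*

*Proof.* By (3), $\eta_k(t)\le\eta$. Take a confining set $N$ with $|N|\le k$, and put $\psi=\max_{y\in N}F(u^*,\cdot,y)$. Then $\min\psi\le\eta$, so $\eta$ is finite. Let $\alpha<\alpha'<\eta$.

We arrange that $\min\psi>\alpha$ and that $\psi$ has a compact level set above its minimum. If $\min\psi>\alpha$, nothing needs changing. Otherwise choose $\bar y$ with $C_{\alpha'}(\bar y)=\emptyset$, and move one point of $N$ along the segment to $\bar y$. By (1), the set $\{\psi\le\alpha'\}$ stays inside the original compact set $C_{\alpha'}(N)$. The minimum of $\psi$ over that set changes continuously from at most $\alpha$ to more than $\alpha'$. Stop when it lies in $(\alpha,\alpha')$.

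In $\mathbb R^n$, Theorem 1 of [9] states that the minimum over $x$ of a continuous function, quasiconvex in $x$, is continuous near $u^*$ if at $u^*$ the function has a compact level set above its minimum. Applied to $\max_{y\in N}F(u,x,y)$, it gives $\eta_k(t)\ge\alpha$ for small $t$.

For the last assertion let $k=\min\{n,m\}$, $\Omega=\mathbb R^k$ and $u^*=0$. On the spaces of Remark 1 take $F=\sum_{i\le k}x_i(y_i-u_i)+\|x'\|$. Any $k$ points of $\mathbb R^k$ lie in a hyperplane, and for $u$ outside it the infimum over $x$ is $-\infty$. Hence $\eta_k(t)=-\infty$ for all $t>0$, whereas $\eta=0$. ∎
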